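# The Size and Number of Opaque Goods Needed to Sell Substitutable Products with Finite Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller of $m$ substitutable goods can form exponentially many opaque goods (OGs). Liu, Xiao and Zhang (2021) ask whether a small set of them suffices. We answer this question for a seller who adjusts offers and prices over time, facing risk-neutral customers who have valuations in $[0,1]$ and value an OG at the average of its components. Suppose the market has $K$ unobserved segments, with valuations independent across goods within each segment. Then OGs with $O(\varepsilon^{-4}\log(2K/\varepsilon))$ components lose at most $\varepsilon$ per potential sale against the optimal policy that uses all OGs. This holds for every number of goods, horizon and inventory vector, whether the seller chooses the delivered good or draws it uniformly. If each valuation carries only $b$ bits of idiosyncratic noise, it suffices to offer $(2K/\varepsilon)^{O(b/\varepsilon^4)}$ products at a time, however large $m$ is. We also prove matching lower bounds. For fixed $\varepsilon<1/10$, large $K$, $b\ge3$ and sufficiently many goods, the worst-case size is $\Theta(\log K)$ and the worst-case number is $K^{\Theta(b)}$. The results concern the structure of near-optimal policies and do not give an efficient algorithm.

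**Keywords:** Opaque Selling; Product Design; Menu Size; Dynamic Pricing; Customer Segments.

## 1 Introduction

An opaque good is a promise to deliver one of several listed physical goods. Travel firms and online retailers use such promises to give discounts to flexible customers while charging full price to the others. The design space is very large. An airline that lets customers strike destinations from a list of 24 is in effect selling more than sixteen million products, a practice described by Post and Spann (2012).

Liu, Xiao and Zhang (2021) formulate the dynamic control of many OGs with finite inventories. In their experiments with three goods, one OG earns nearly as much as all four. They leave open whether a small set of OGs suffices in general. The answer determines how complex a catalog a seller must manage, and how little he can afford to tell a customer about what she will receive.

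A stylized example shows why larger OGs can help. Three goods are in ample supply. Half of the customers value every good at 2. The others belong to three equally likely types, each valuing a different pair of goods at 3 and the remaining good at 0. The best revenue per customer is:

- $13/6$ with physical goods only;
- $14/6$ if OGs may have two components;
- $15/6$ if OGs may have three components.

Appendix A gives the calculation. Each added component makes the discounted product unattractive to one more high-paying type. With many goods, and customers who differ in their tastes for every one of them, it is not clear that this process ever stops.

We show that it essentially stops at a size determined by the part of tastes that is correlated across goods. Throughout, customers are risk-neutral, valuations lie in $[0,1]$, and the seller sets prices. We measure losses per *potential sale*, where the number of potential sales is the smaller of the number of customers and the total inventory. Our contributions are as follows.

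First, suppose valuations are independent across goods within each of $K$ unobserved segments. Then OGs with $k=O(\varepsilon^{-4}\log(2K/\varepsilon))$ components lose at most $\varepsilon$ per potential sale (Theorem 1). A single catalog of at most $m^k$ products therefore serves all such markets and all inventory levels. The comparison is between exact dynamic programs, so it applies even when each good has one unit in stock. For Lipschitz models with $d$ taste factors and fixed $\varepsilon$, the size is $O(d)$.

Second, suppose the idiosyncratic part of each valuation is described by $b$ random bits. Then the number of products offered at any time can be bounded independently of $m$ (Theorem 2). When demand and inventories are scaled up together, a fixed list of products whose length is linear in $m$ suffices (Corollary 2). Both statements cover the spatial model used in the experiments of Liu, Xiao and Zhang.

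Third, the dependence on $K$ and $b$ is of the right order (Theorem 3). There are markets in which the seller loses a constant amount per customer unless he offers OGs with $\Omega(\log K)$ components. With enough goods and unrestricted idiosyncratic noise, he needs $m^{\Omega(\log K)}$ of them.

The main difficulty is self-selection. If each segment had a single valuation vector, one could shrink an OG by sampling its components. With idiosyncratic tastes, a customer searches through all the sampled OGs and finds one made only of her favorites. Our construction prevents this through an imitation argument. It gives a customer no more from the small OGs designed for another segment than she could already obtain by imitating that segment good by good.

Section 2 reviews earlier work and Section 3 presents the model. Section 4 bounds the size of OGs, Section 5 bounds their number, and Section 6 gives the lower bounds. Section 7 concludes. The seller is "he" and a customer is "she". Proofs are collected in the Appendix.

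## 2 Literature Review

One stream of research explains why opacity is profitable. Fay and Xie (2008) study it as a means of price discrimination, Jerath et al. (2010) compare it with last-minute selling, and Balestrieri et al. (2021) derive optimal lotteries for substitute goods. Elmachtoub and Hamilton (2021) compare selling an OG with conventional pricing. El Housni et al. (2025) optimize prices and assortments in a logit model with an OG. Briest and Röglin (2010) price many OGs for optimistic or pessimistic customers.

A second stream studies control with finite inventories, including Gönsch and Steinhardt (2013), Xiao and Chen (2014), and Liu, Xiao and Zhang (2021). There the products are given. Sailer et al. (2026) let the displayed probabilities depend on the state. We use the model of Liu, Xiao and Zhang, with the valuation-based choice behavior of their example and experiments, and make products and prices decision variables.

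Our question is closest to work on menu size in mechanism design. For arbitrarily correlated valuations, lotteries can earn unboundedly more than simple menus (Briest et al., 2015; Hart and Nisan, 2019). Exponentially many options may be needed even when valuations are bounded (Dughmi et al., 2014).

For independent valuations and a unit-demand buyer, item prices earn a constant fraction of the optimum (Chawla et al., 2015; see also Jin and Lu, 2026). Kothari et al. (2019) obtain a $1-\varepsilon$ fraction with quasi-polynomially many options up to symmetry. For an additive buyer with independent valuations, see Babaioff et al. (2022) and the recent preprint [10]. Cai and Daskalakis (2022) treat valuations that are close to a low-dimensional latent model.

Several of these papers allow unbounded valuations and general lotteries, which we do not. Our setting instead combines latent correlation with substantial idiosyncratic noise, finite inventories, and equal-weight lotteries. We know of no earlier bound on the required size of OGs in this setting.

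We borrow several ideas. Sampling to obtain logarithmic support is due to Althöfer (1994) and Lipton and Young (1994). Restricting reports to statistically plausible ones is the idea behind the linked mechanisms of Jackson and Sonnenschein (2007). The proportional discount that makes approximate incentives harmless is usually attributed to Nisan (see Chawla et al., 2007). Our lower bound uses random labels and counting, in the spirit of Dughmi et al. (2014). We also apply theorems of Talagrand (1995), Reimer (2000), and Lovett et al. (2021), stated in Appendix B.

## 3 Model Formulation

### 3.1 Problem Description

A seller holds $Q_i\ge1$ units of each good $i\in\mathcal M=\{1,\dots,m\}$ and sells over $[0,T]$ without replenishment. Write $|Q|=\sum_iQ_i$. Customers arrive in a Poisson process of rate $\lambda$, and $N$ is their total number. Their valuation vectors $v\in[0,1]^m$ are independent draws from a known distribution and are not observed by the seller.

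A *product* is a nonempty set $A\subseteq\mathcal M$, and its *size* is $|A|$. Products of size one are physical goods and the others are OGs. For any vector $x$, write
$$x(A)=\frac1{|A|}\sum_{i\in A}x_i .$$

At each time the seller posts a *menu*, which is a collection of products with prices $p_A\ge0$. As in Liu, Xiao and Zhang (2021), every component of an offered product must be in stock. A customer buys a product that maximizes her surplus $v(A)-p_A$, provided this surplus is nonnegative. Ties follow a fixed order on products.

We consider two regimes, and every result holds in both.

- Under *discretionary fulfillment*, the seller chooses which component to deliver, as in Liu, Xiao and Zhang.
- Under *uniform fulfillment*, the component is drawn uniformly, so customers' beliefs are correct.

Let $V$ be the optimal expected revenue. Let $V_k$ be the optimum when products have size at most $k$. Let $V_{k,n}$ be the optimum when, in addition, each menu has at most $n$ products.

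The freedom to set prices is necessary for any result of our kind. Suppose valuations are independent and uniform, stock is ample, and the only products priced below 1 are the sets of size $m/2$, at price $0.7$. For large $m$, nearly every customer buys from the full catalog. By Hoeffding's inequality, any one of these OGs is acceptable with probability at most $e^{-0.04m}$. With prices frozen, exponentially many OGs are needed.

**Definition 1. (Segment Model)** A random vector $\tilde v\in[0,1]^m$ follows a *$K$-segment model* if its coordinates are independent given some random variable $\Theta\in\{1,\dots,K\}$. The model has *$b$-bit noise* if, given $\Theta$, each $\tilde v_i$ is a function of its own $b$ independent fair bits. Valuations are *$\gamma$-close* to the model if they can be coupled with it so that $\|v-\tilde v\|_\infty\le\gamma$.

The conditional distribution of $\tilde v_i$ may depend arbitrarily on the good and the segment.

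### 3.2 The MDP Formulation

Let $I$ be the set of goods in stock, and let $w\in\mathbb R^I$ be their opportunity costs. The cost of selling $A$ is
$$c_w(A)=\min_{i\in A}w_i\quad\text{(discretionary)},\qquad c_w(A)=w(A)\quad\text{(uniform)}.$$
The *margin* of $A$ is $g_A=p_A-c_w(A)$. Let $\Pi(I,w)$ be the supremum of the expected margin from one customer over menus on $I$. Define $\Pi_k$ and $\Pi_{k,n}$ by restricting the menus. All three functions are 1-Lipschitz in $w$ in the maximum norm.

With $I(y)=\{i:y_i>0\}$ and $\Delta_iV(t,y)=V(t,y)-V(t,y-e_i)$, the revenue-to-go function is the unique solution of
$$-\frac{\partial V(t,y)}{\partial t}=\lambda\,\Pi\big(I(y),\Delta V(t,y)\big),\qquad V(T,y)=0. \tag{1}$$

The next lemma reduces our problem to a single customer. It is enough to match an unrestricted seller who pays a fee of $\varepsilon$ on every sale.

**Lemma 1.** *Let $\varepsilon,\zeta\ge0$. Suppose $\Pi_k(I,w)\ge\Pi(I,w+\varepsilon\mathbf 1)-\zeta$ for all $I$ and all $w\ge0$. Then*
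$$V_k\ge V-\varepsilon\,\mathbb E\min\{N,|Q|\}-\zeta\lambda T .$$
*The same holds with $\Pi_{k,n}$ and $V_{k,n}$.*

Opportunity costs can exceed 1, because the last unit of a good keeps every OG containing it available. We therefore allow all $w\ge0$.

## 4 Small Opaque Goods and Their Near-Optimality

### 4.1 Compressing a Family of Large OGs

For a family $\mathcal A$ of products, let $f_{\mathcal A}(v)=\max_{A\in\mathcal A}v(A)$, with $f_\emptyset=-\infty$. This is what the family is worth to a customer who may choose any member. Our key lemma reproduces this value, from above and from below, in all segments at once.

**Lemma 2.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $0<\gamma\le1/4$, let $s$ be a positive integer, and let $\nu_1,\dots,\nu_K$ be finitely supported product distributions on $[0,1]^m$. Let $\mathcal A$ be a nonempty family of products of size at least $s$. Let $w\ge0$ satisfy $w(A)\le\bar c\le1$ for $A\in\mathcal A$, and $w_i\le1/\gamma$ for $i\in\bigcup\mathcal A$.*

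*Then there is a family $\mathcal B$ of subsets of $\bigcup\mathcal A$ whose members satisfy*
$$(1-\gamma)s\le|B|\le(1+\gamma)s,\qquad w(B)\le\bar c+2\sqrt\gamma,$$
*and for which*
$$\nu_\theta\big(|f_{\mathcal B}-f_{\mathcal A}|>5\gamma\big)\le C_0K^2e^{-c_0\gamma^2s},\qquad\theta=1,\dots,K. \tag{2}$$

The bound involves neither $m$ nor $|\mathcal A|$. The proof records how much weight a segment's chosen OG places on each good, given the valuation of that good alone. It builds small OGs from these weights, and keeps only those that pass one linear test for each segment. The imitation argument shows that these tests protect against all other segments.

### 4.2 The Replacement Menu

We apply Lemma 2 to groups of OGs with similar prices and margins. We then discount each product in proportion to its margin, so that a customer who switches products switches to one with nearly the same margin or a higher one. From now on,
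$$\gamma=(\varepsilon/40)^2,\qquad j=\lceil4/\varepsilon\rceil. \tag{3}$$

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $\varepsilon,\delta\in(0,1)$, let $\nu_1,\dots,\nu_K$ be as in Lemma 2, and let $s\ge C_1\varepsilon^{-4}\log(2K/(\varepsilon\delta))$ be an integer. Fix $I$, $w\ge0$, and a menu on $I$ with prices at most 1 and margins at least $\varepsilon$.*

*There is a new menu on $I$, with products of size at most $2s$ and nonnegative margins, and there are sets $\mathcal E,\mathcal E^+\subseteq[0,1]^m$, such that:*

*(i) $\nu_\theta(\mathcal E^+)\le\delta$ for every $\theta$.*

*(ii) Changing at most $j$ coordinates of a vector in $\mathcal E$ gives a vector in $\mathcal E^+$.*

*(iii) Suppose customer $v$ buys $A$ from the old menu, and $\|v-\tilde v\|_\infty\le2\gamma$ for some $\tilde v\notin\mathcal E$. Then her highest surplus on the new menu exceeds $4\gamma$. Every product whose surplus is within $4\gamma$ of the highest has margin at least $g_A-\varepsilon/2$.*

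Part (ii) matters when stock is scarce. Few customers then buy, and an exceptional set of small probability could contain all of them. Part (ii) allows us to bound the exceptional probability relative to the probability of a profitable sale.

### 4.3 Near-Optimality

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and suppose valuations are $(\varepsilon/40)^2$-close to a $K$-segment model. Put*
$$k=2\big\lceil C\varepsilon^{-4}\log(2K/\varepsilon)\big\rceil. \tag{4}$$
*Then, for all $m,\lambda,T$ and $Q$,*
$$V_k\ge V-\varepsilon\,\mathbb E\min\{N,|Q|\}. \tag{5}$$

If all valuations are at least $\underline v>0$, pricing every good at $\underline v$ earns $\underline v\,\mathbb E\min\{N,|Q|\}$. In that case (5) gives the multiplicative guarantee $V_k\ge(1-\varepsilon/\underline v)V$.

The closeness assumption also admits a continuum of segments.

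**Corollary 1.** *Suppose $v_i=\phi_i(\beta,\xi_i)\in[0,1]$. Here $\beta\in[0,1]^d$ has any distribution, $d\ge1$, and the $\xi_i$ are uniform on $[0,1]$, independent of each other and of $\beta$. Suppose each $\phi_i$ is $L$-Lipschitz in $\beta$ in the maximum norm, with $L\ge1$. Then (5) holds with $k=O(\varepsilon^{-4}d\log(2L/\varepsilon))$.*

This covers random-coefficient models with bounded valuations. After rescaling, it also covers the Salop disc model of Liu, Xiao and Zhang, where $d=2$.

Exact conditional independence can be dropped if losses are measured per customer. For any discrete random variable $\Theta$, define
$$\mathcal C=H(\Theta)+\mathbb E\Big[\mathrm{KL}\Big(\mathrm{law}(v\mid\Theta)\,\Big\|\,\bigotimes_i\mathrm{law}(v_i\mid\Theta)\Big)\Big].$$
This adds the entropy of the segment to the dependence that remains within segments.

**Proposition 2.** *For any valuation distribution on $[0,1]^m$, any $\Theta$ with $\mathcal C<\infty$, and any $\varepsilon\in(0,1)$, we have $V_k\ge V-3\varepsilon\lambda T$ for some $k=O(\varepsilon^{-5}(1+\mathcal C))$.*

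## 5 The Number of Products on Offer

Theorem 1 leaves up to $m^k$ products on the menu. Far fewer are needed if the idiosyncratic part of tastes has bounded resolution.

**Theorem 2.** *In Theorem 1, suppose the segment model has $b$-bit noise, with $b\ge1$. Then, for some $n=2^{O(bk)}=(2K/\varepsilon)^{O(b/\varepsilon^4)}$ and all $m,\lambda,T,Q$,*
$$V_{k,n}\ge V-\varepsilon\,\mathbb E\min\{N,|Q|\}.$$

In Corollary 1, suppose each $\phi_i$ is also $L$-Lipschitz in $\xi_i$. Rounding $\xi_i$ then gives $b=O(\log(2L/\varepsilon))$. The number of products on offer thus depends only on $d$, $L$ and $\varepsilon$. The Salop model, which has no idiosyncratic noise, is a special case.

The offered products may change as inventory is depleted. In the asymptotic regime of Liu, Xiao and Zhang, they can be fixed in advance. Let $V^\kappa$ be the optimal revenue with arrival rate $\kappa\lambda$ and inventory $\kappa Q$.

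**Corollary 2.** *Under the assumptions of Theorem 2, there are at most $m+2$ menus, each with at most $n$ products and independent of $\kappa$, such that offering them in turn earns at least*
$$V^\kappa-2\varepsilon\kappa\min\{\lambda T,|Q|\}-o(\kappa).$$

For fixed $K$, $b$ and $\varepsilon$, a catalog of $O(m)$ priced products is therefore enough in this regime.

## 6 Lower Bounds

**Theorem 3.** *Let $\ell$ be a sufficiently large multiple of 20, let $b\ge2$, and let $m\ge256\,\ell\,2^b$. There is a $2^\ell$-segment model with $b$-bit noise that has the following property, for every $\lambda T>0$ and all sufficiently large inventories. If each menu of a policy contains at most*
$$\frac1{100}\,2^{(b-2)\ell/40}$$
*products of size greater than $\ell/20$, then the policy earns at most $V-\lambda T/10$.*

Taking $b=\lfloor\log_2(m/(256\ell))\rfloor$ makes this threshold at least $m^{\ell/80}/100$ whenever $m\ge(2048\ell)^2$. Table 1 combines the upper and lower bounds.

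**Table 1: Worst-Case Requirements for a Fixed Loss $\varepsilon<1/10$ per Potential Sale and Large $K$**

| Quantity | Requirement | Lower bound applies when |
|---|---|---|
| Size of the largest OG | $\Theta(\log K)$ | $m\ge1024\log_2K$ |
| Products on offer, $b$-bit noise | $K^{\Theta(b)}$ | $b\ge3$ and $m\ge256\cdot2^b\log_2K$ |
| Products on offer, unrestricted noise | $m^{\Theta(\log K)}$ | $m\ge(2048\log_2K)^2$ |

The same instance has the form in Corollary 1 with $d=256\ell+1$ and $L=2$, and it has $\mathcal C\le\ell\log2$. The linear dependence on $d$ in Corollary 1 and on $\mathcal C$ in Proposition 2 is therefore also necessary.

## 7 Concluding Remarks

For risk-neutral customers with bounded valuations, the worst-case complexity of near-optimal opaque selling has two sources. Correlated tastes determine how many components an OG must have. The resolution of idiosyncratic tastes then determines how many OGs must be shown. Our bounds do not depend on the horizon, the inventory levels or the fulfillment regime.

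Several questions remain open. Our constants are large and we do not know the best exponent of $1/\varepsilon$, so the theorems do not explain why exactly one OG does well in small experiments. Our policies are defined through an exact value function, and computing them efficiently is a separate problem. It would also be useful to treat unbounded valuations, risk-averse customers, and OGs with unequal advertised probabilities.

## Appendix A: Revenues in the Stylized Example

If the customers who value every good at 2 do not buy, revenue is at most $3/2$. Otherwise they buy some product $X$ at a price of at most 2. Exactly $3-|X|$ of the other three types value $X$ at 3, and those types pay no more than the price of $X$. Revenue is therefore at most
$$\frac12\cdot2+\frac{3-|X|}{6}\cdot2+\frac{|X|}{6}\cdot3=\frac{12+|X|}{6}.$$
Offering $X$ at $2-\zeta$, and every physical good other than $X$ at $3-2\zeta$, approaches this bound as $\zeta\downarrow0$.

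## Appendix B: Results Used in the Proofs

**(B1) Bernstein's inequality** (see Boucheron et al., 2013). Let $X$ be a sum of independent variables in $[0,H]$ with $\mathbb EX\le s$, and let $0<x\le1$. Each of the events $\{X\ge\mathbb EX+xs\}$ and $\{X\le\mathbb EX-xs\}$ has probability at most $e^{-x^2s/(3H)}$.

**(B2) Convex concentration** (Talagrand, 1995). Let $f$ be convex on $[0,1]^m$ and $\sigma$-Lipschitz in the Euclidean norm. Under any product distribution, $\mathbb P(|f-\mathbb Ef|>x)\le C'e^{-c'x^2/\sigma^2}$, where $C',c'>0$ are absolute constants.

**(B3) Disjoint occurrence** (Reimer, 2000). In a finite product probability space, say that a set $J$ of coordinates *certifies* an event $E$ at a point $x$ if every point agreeing with $x$ on $J$ lies in $E$. The probability that $E$ and $F$ are certified by disjoint sets is at most $\mathbb P(E)\mathbb P(F)$.

**(B4) Decision list compression** (Lovett et al., 2021). A decision list of width $W$ is an ordered list of rules. Each rule is a conjunction of at most $W$ literals together with an output, and the list returns the output of the first satisfied rule. For every $\delta\in(0,1)$, some sublist with $(2+W^{-1}\log(1/\delta))^{O(W)}$ rules returns the same output on all but a $\delta$ fraction of Boolean inputs.

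**(B5) Entropy inequality.** For distributions $\mu,\nu$ and any event $E$, we have $\mu(E)\log(1/\nu(E))\le\mathrm{KL}(\mu\|\nu)+\log2$. This follows from data processing applied to the indicator of $E$.

## Appendix C: Proofs

**Proof of Lemma 1.** Let $U(t,y)$ be the value of the unrestricted problem with a fee of $\varepsilon$ per sale. Every policy makes at most $\min\{N,|Q|\}$ sales, so
$$U(0,Q)\ge V-\varepsilon\,\mathbb E\min\{N,|Q|\}.$$
An extra unit can be ignored, so $\Delta U\ge0$. Since $c_{w+\varepsilon\mathbf1}=c_w+\varepsilon$, the analogue of (1) and the hypothesis give
$$-\partial_tU=\lambda\Pi(I(y),\Delta U+\varepsilon\mathbf1)\le\lambda\Pi_k(I(y),\Delta U)+\lambda\zeta .$$

Fix $\zeta'>0$. The function $\Delta U$ is continuous in time. The expected margin of a fixed menu and fulfillment rule is 1-Lipschitz in the costs. Hence there is a restricted Markov policy, piecewise constant in time, whose expected margin at costs $\Delta U(t,y)$ is always at least $\Pi_k(I(y),\Delta U(t,y))-\zeta'$.

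By Dynkin's formula, this policy earns at least $U(0,Q)-(\zeta+\zeta')\lambda T$. Let $\zeta'\downarrow0$. The proof for $V_{k,n}$ is identical. □

**Proof of Lemma 2.** Let $a_\theta=\mathbb E_\theta f_{\mathcal A}(v)$, where the subscript means $v\sim\nu_\theta$. The function $f_{\mathcal A}$ is convex and $s^{-1/2}$-Lipschitz. By (B2),
$$\nu_\theta(|f_{\mathcal A}-a_\theta|>\gamma)\le C'e^{-c'\gamma^2s}. \tag{6}$$

*Step 1: candidate sets.* Choose a maximizer $A(v)\in\mathcal A$ for each $v$. Put
$$x_i(v)=\frac{\mathbb I\{i\in A(v)\}}{|A(v)|},\qquad\pi_i^\theta(z)=\mathbb E_\theta[x_i(v)\mid v_i=z]$$
for $z$ in the support of $v_i$ under $\nu_\theta$. Then $0\le\pi_i^\theta\le1/s$, and
$$\sum_i\mathbb E_\theta\pi_i^\theta(v_i)=1,\qquad\sum_i\mathbb E_\theta[\pi_i^\theta(v_i)v_i]=a_\theta,\qquad\sum_iw_i\,\mathbb E_\theta\pi_i^\theta(v_i)\le\bar c. \tag{7}$$

Draw independent uniform variables $U_1,\dots,U_m$ on $(0,1)$, and define
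$$B^\theta(v)=\{i:U_i<s\pi_i^\theta(v_i)\}\subseteq\textstyle\bigcup\mathcal A .$$
Let $q_i^\theta$ be the probability under $\nu_\theta$ that $i\in B^\theta(v)$, given $U_i$. It is a function of $U_i$, and $\sum_i\mathbb Eq_i^\theta=s$.

*Step 2: the imitation inequality.* Fix segments $\theta$ and $\theta'$, possibly equal. Let $G_i:[0,1]\to[0,1]$ be the quantile function of coordinate $i$ under $\nu_{\theta'}$, and set $t_i^{\theta\theta'}=G_i(1-q_i^\theta)$. For $v\sim\nu_\theta$ and $v'\sim\nu_{\theta'}$, both independent of $U$, define
$$Y^{\theta\theta'}=\sum_{i\in B^\theta(v)}t_i^{\theta\theta'},\qquad Z^{\theta\theta'}=\sum_i\big(v_i'-t_i^{\theta\theta'}\big)^+ .$$
Over the joint randomness, each is a sum of independent variables in $[0,1]$. Each has mean at most $s$, because its $i$th term has conditional mean at most $q_i^\theta$ given $U_i$. We claim that
$$\mathbb EY^{\theta\theta'}+\mathbb EZ^{\theta\theta'}\le s\,a_{\theta'}. \tag{8}$$

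For $q\in[0,1]$ and $t=G_i(1-q)$, we have $qt+\mathbb E(v_i'-t)^+=\int_{1-q}^1G_i(u)\,du$. The left side of (8) therefore equals
$$\sum_i\mathbb E\int_{1-q_i^\theta}^1G_i(u)\,du. \tag{9}$$

To evaluate (9), we couple $v$ and $v'$. Take independent uniforms $R_i$, independent of $U$, and let $v_i'=G_i(R_i)$. List the support of coordinate $i$ under $\nu_\theta$ in nondecreasing order of $\pi_i^\theta$. Divide $(0,1)$ into consecutive intervals with the corresponding probabilities, and let $v_i$ be the value whose interval contains $R_i$.

Then $v\sim\nu_\theta$ and $v'\sim\nu_{\theta'}$. Given $U_i$, the event $\{U_i<s\pi_i^\theta(v_i)\}$ equals $\{R_i>1-q_i^\theta\}$ up to a null set. So (9) equals
$$\sum_i\mathbb E\big[\mathbb I\{U_i<s\pi_i^\theta(v_i)\}\,v_i'\big]=s\sum_i\mathbb E[\pi_i^\theta(v_i)v_i'].$$

The coordinates of $v$ other than $i$ are independent of $(v_i,v_i')$. Hence $\mathbb E[x_i(v)\mid v_i,v_i']=\pi_i^\theta(v_i)$, and the last expression equals $s\,\mathbb E[v'(A(v))]$. Since $A(v)\in\mathcal A$, we have $v'(A(v))\le f_{\mathcal A}(v')$. This proves (8).

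*Step 3: the new family.* Let $\mathcal B^\theta$ consist of all $B\subseteq\bigcup\mathcal A$ that satisfy
$$\big||B|-s\big|\le\gamma s,\qquad\sum_{i\in B}w_i\le(\bar c+\sqrt\gamma)s,\qquad\sum_{i\in B}t_i^{\theta\theta'}\le\mathbb EY^{\theta\theta'}+\gamma s\ \text{ for all }\theta'.$$
Put $\mathcal B=\bigcup_\theta\mathcal B^\theta$. This family depends only on $U$. Its members have the required size, and
$$w(B)\le\frac{\bar c+\sqrt\gamma}{1-\gamma}\le\bar c+\frac{\sqrt\gamma}{1-\sqrt\gamma}\le\bar c+2\sqrt\gamma .$$

Write $\rho=e^{-\gamma^2s/3}$, and first let $v\sim\nu_\theta$. We apply (B1) using (7). For the cost sum we take $H=1/\gamma$ and $x=\sqrt\gamma$, and for all other sums $H=1$ and $x=\gamma$. Except with probability $(K+4)\rho$, the set $B^\theta(v)$ belongs to $\mathcal B^\theta$ and its valuations sum to at least $(a_\theta-\gamma)s$. In that case
$$f_{\mathcal B}(v)\ge\frac{a_\theta-\gamma}{1+\gamma}\ge a_\theta-2\gamma .$$

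Next let $v'\sim\nu_{\theta'}$. Except with probability $K\rho$, we have $Z^{\theta\theta'}\le\mathbb EZ^{\theta\theta'}+\gamma s$ for all $\theta$. By (8), every $B\in\mathcal B^\theta$ then satisfies
$$\sum_{i\in B}v_i'\le\sum_{i\in B}t_i^{\theta\theta'}+Z^{\theta\theta'}\le(a_{\theta'}+2\gamma)s .$$
Therefore $f_{\mathcal B}(v')\le(a_{\theta'}+2\gamma)/(1-\gamma)\le a_{\theta'}+4\gamma$.

Summing over segments gives
$$\mathbb E_U\sum_\theta\nu_\theta(|f_{\mathcal B}-a_\theta|>4\gamma)\le K(2K+4)\rho .$$
Fix a realization of $U$ for which the sum is at most this bound. Together with (6), this proves (2). □

**Proof of Proposition 1.** Call a product *large* if its size exceeds $2s$. Partition the large products of the old menu by the pair $(\lfloor p_A/\gamma\rfloor,\lfloor g_A/\gamma\rfloor)$. This gives at most $(1+1/\gamma)^2$ groups. Each remaining product forms a group by itself.

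For a group $G$, let $p_G$ be its smallest price, $g_G$ its smallest margin, and $\bar c_G$ its largest cost. For $A\in G$,
$$p_G\le p_A\le p_G+\gamma,\qquad g_G\le g_A\le g_G+\gamma,\qquad\bar c_G\le\min\{1,\;p_G-g_G+\gamma\}. \tag{10}$$

*Step 1: replacement families.* We assign a family $\mathcal D_G$ to each group. If $G$ is a single product that is not large, put $\mathcal D_G=G$. For a group of large products, proceed as follows.

- Under discretionary fulfillment, let $\mathcal A_G=G$. Apply Lemma 2 with zero costs to obtain $\mathcal B_G$. Form $\mathcal D_G$ by adding a cheapest good of $I$ to each member. For $C_1$ large, this changes any average valuation by at most $\gamma$.
- Under uniform fulfillment, remove from each $A\in G$ the goods with $w_i>1/\gamma$. Since $w(A)\le1$, at most a $\gamma$ fraction is removed. The remaining set has size at least $s$, its cost is no larger, and its average valuation changes by at most $\gamma$. Let $\mathcal A_G$ be the resulting family. Apply Lemma 2 with $\bar c=\bar c_G$, and put $\mathcal D_G=\mathcal B_G$.

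For $C_1$ large, the bound in (2) is below 1, so these families are nonempty. In every case, members of $\mathcal D_G$ lie in $I$, have size at most $2s$, and have cost at most $\bar c_G+2\sqrt\gamma$.

*Step 2: exceptional sets.* Let $\mathcal E^+$ be the set where $|f_{\mathcal B_G}-f_{\mathcal A_G}|>5\gamma$ for some group of large products. Define $\mathcal E$ in the same way with $6\gamma$. For $C_1$ large, (2) and a union bound give (i).

Changing $j$ coordinates changes $f_{\mathcal A_G}$ by at most $j/s$ and $f_{\mathcal B_G}$ by at most $2j/s$. For $C_1$ large we have $3j/s\le\gamma$, which gives (ii).

Now let $v$ and $\tilde v$ be as in (iii). Passing from $\tilde v$ to $v$ changes each maximum by at most $2\gamma$, and the modification in Step 1 contributes at most $\gamma$. Hence
$$|f_{\mathcal D_G}(v)-f_G(v)|\le11\gamma\qquad\text{for every group }G. \tag{11}$$

*Step 3: prices.* Let $\eta=\varepsilon/8$. Offer each member of $\mathcal D_G$ at the price $p_G-\eta g_G\ge0$. If a product belongs to several families, use its lowest price and attribute it to a group that gives this price. By (10), a product attributed to $G$ has margin at least
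$$g_G-\eta-\gamma-2\sqrt\gamma, \tag{12}$$
which is positive because $g_G\ge\varepsilon$.

Suppose the customer buys $A\in G$ from the old menu, with surplus $u\ge0$. By (11), her highest new surplus is at least $u-11\gamma+\eta g_G$. This exceeds $4\gamma$, since $\eta g_G\ge\varepsilon^2/8=200\gamma$.

For any group $G'$, the optimality of $A$ gives $f_{G'}(v)\le u+p_{G'}+\gamma$. A new product attributed to $G'$ thus gives her a surplus of at most $u+12\gamma+\eta g_{G'}$. If this product is within $4\gamma$ of her highest surplus, then $g_{G'}\ge g_G-27\gamma/\eta$. By (10) and (12), its margin is at least
$$g_A-2\gamma-\frac{27\gamma}{\eta}-\eta-2\sqrt\gamma\ \ge\ g_A-0.32\,\varepsilon .$$
This proves (iii). □

**Proof of Theorem 1.** Round the coordinates of the model vector down to multiples of $\gamma$. This gives a $K$-segment vector $\tilde v$ with finite support and $\|v-\tilde v\|_\infty\le2\gamma$. Let $\nu_\theta$ be its law in segment $\theta$. By Lemma 1, it suffices to fix $I$ and $w\ge0$ and show that $\Pi_k(I,w)\ge\Pi(I,w+\varepsilon\mathbf1)$.

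Take any menu on $I$, and delete the products with $p_A>1$ or $g_A<\varepsilon$. Customers who bought a retained product keep their choice, and all others now contribute a nonnegative amount at costs $w+\varepsilon\mathbf1$. So the deletion does not reduce
$$M=\mathbb E[(g_A-\varepsilon)\,\mathbb I\{\text{purchase}\}],$$
where $A$ is the product bought. We must show that $\Pi_k(I,w)\ge M$.

Apply Proposition 1 with $\delta=\varepsilon^2/32$ and $s=k/2$, which is permitted when $C$ is large. Define the event
$$F=\{\tilde v(B)-c_w(B)\ge\varepsilon/2\ \text{ for some product }B\subseteq I\text{ with }|B|\le j\}.$$

*Every purchase from the old menu implies $F$.* A purchase of $A$ gives $\tilde v(A)-c_w(A)\ge\varepsilon-2\gamma$. Under uniform fulfillment, some single good of $A$ satisfies the same inequality. Under discretionary fulfillment, take $B=A$ if $|A|\le j$. Otherwise let $B$ consist of the $j-1$ goods of $A$ with the highest $\tilde v_i$, together with a cheapest good of $A$. Then $c_w(B)=c_w(A)$ and $\tilde v(B)\ge\tilde v(A)-1/j$. Since $2\gamma+1/j\le\varepsilon/2$, the event $F$ occurs.

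*The event $F$ is profitable.* Consider the *cost-plus menu*, which offers every product of size at most $j$ at price $c_w(B)+\varepsilon/4$. On $F$, the customer's highest surplus is at least $\varepsilon/4-2\gamma>4\gamma$, so she buys. As $j\le k$,
$$\Pi_k(I,w)\ge\frac\varepsilon4\,\mathbb P(F). \tag{13}$$

*Exceptional customers are rare within $F$.* At a point of $F\cap\mathcal E$, the coordinates of a witnessing set $B$ certify $F$. By Proposition 1(ii), the remaining coordinates certify $\mathcal E^+$. Applying (B3) within each segment and averaging over segments gives
$$\mathbb P(F\cap\{\tilde v\in\mathcal E\})\le\frac{\varepsilon^2}{32}\,\mathbb P(F). \tag{14}$$

The new menu has nonnegative margins, and old margins are at most 1. By Proposition 1(iii) and (14), the expected margin of the new menu is at least
$$M+\frac\varepsilon2\,\mathbb P(\text{purchase})-\frac{\varepsilon^2}{32}\,\mathbb P(F).$$
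Since $\mathbb P(\text{purchase})\ge M$, inequality (13) gives
$$\Pi_k(I,w)\ge\Big(1+\frac\varepsilon2\Big)M-\frac\varepsilon8\,\Pi_k(I,w).$$
Hence $\Pi_k(I,w)\ge M$. □

**Proof of Corollary 1.** Round $\beta$ to a grid of mesh at most $\gamma/L$, and let $\Theta$ be the grid point. This changes each valuation by at most $\gamma$ and gives a segment model with $K\le(2+L/\gamma)^d$. Apply Theorem 1. □

**Proof of Proposition 2.** Put $\delta=e^{-(1+\mathcal C)/\varepsilon}$, and retain the values of $\Theta$ that have probability at least $\delta$. There are $K\le1/\delta$ of them. By Markov's inequality applied to the negative logarithm of the probability of $\Theta$, the other values have total probability at most $\varepsilon$.

Round $v$ down to multiples of $\gamma$ to obtain $\tilde v$. For each retained $\theta$, let $\nu_\theta$ be the product of the conditional marginals of $\tilde v$. Rounding does not increase the divergence in the definition of $\mathcal C$.

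Fix $I$, $w\ge0$ and a menu, and delete products as in the proof of Theorem 1. Apply Proposition 1 with $s=O(\varepsilon^{-5}(1+\mathcal C))$. Since $\mathcal E\subseteq\mathcal E^+$, (B5) gives
$$\mathbb P(\tilde v\in\mathcal E)\le\varepsilon+\frac{\mathcal C+\log2}{\log(1/\delta)}\le2\varepsilon .$$
By Proposition 1(iii), $\Pi_{2s}(I,w)\ge\Pi(I,w+\varepsilon\mathbf1)-2\varepsilon$. Lemma 1 completes the proof. □

**Proof of Theorem 2.** We follow the proof of Theorem 1. The $b$-bit model already has finite support, so we do not round it. Put $\delta'=(\varepsilon^2/32)\,2^{-bj}$.

Consider a nonempty menu of products of size at most $k$, and fix a segment. Create one rule for each product $B$ and each assignment of the bits of its components. Give the rule the output $B$, and order the rules by decreasing $\tilde v(B)-p_B$. This decision list has width at most $bk$ and returns a product that maximizes $\tilde v(B)-p_B$.

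Since $\log(1/\delta')=O(bk)$, (B4) provides $2^{O(bk)}$ products that include such a maximizer with probability at least $1-\delta'$. Take the union of these products over all segments. The resulting *pruned* menu has $n=K2^{O(bk)}=2^{O(bk)}$ products. When a maximizer is retained, the actual customer's highest surplus falls by at most $4\gamma$.

The event $F$ is certified by at most $j$ valuations. In each segment, its probability is therefore either zero or at least $2^{-bj}$. It follows that
$$\mathbb P(F\text{ occurs and no maximizer is retained})\le\frac{\varepsilon^2}{32}\,\mathbb P(F). \tag{15}$$

Pruning the cost-plus menu and using (15) gives $\Pi_{k,n}(I,w)\ge(\varepsilon/8)\,\mathbb P(F)$. Now prune the menu from Proposition 1. Part (iii) allows for the loss of $4\gamma$ in surplus. Combining (14) and (15), we obtain
$$\Pi_{k,n}(I,w)\ge\Big(1+\frac\varepsilon2\Big)M-\frac{\varepsilon^2}{16}\,\mathbb P(F)\ge\Big(1+\frac\varepsilon2\Big)M-\frac\varepsilon2\,\Pi_{k,n}(I,w).$$
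Hence $\Pi_{k,n}(I,w)\ge M$, and Lemma 1 applies. □

**Proof of Corollary 2.** Each restricted menu, together with a fulfillment rule, determines a vector in $\mathbb R^{m+1}$ of expected revenue and consumption per customer. Let $R$ be the supremum of $\lambda T$ times the revenue coordinate, over convex combinations of these vectors whose consumption, multiplied by $\lambda T$, is at most $Q$.

In the $\kappa$-scaled problem, the expected revenue and consumption of any restricted policy equal $\kappa\lambda T$ times a point of this convex hull. Theorem 2 therefore gives
$$\kappa R\ge V^\kappa-\varepsilon\kappa\min\{\lambda T,|Q|\}.$$

Choose a combination whose value is at least $R-\varepsilon\min\{\lambda T,|Q|\}$ and whose consumption is strictly below $Q$. Strictness can be obtained by mixing in the empty menu. By Carathéodory's theorem, $m+2$ menus suffice. Offer them for the corresponding fractions of the horizon, stopping if any good runs out. By the law of large numbers, the probability of stopping tends to zero, which gives the stated revenue. □

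**Proof of Theorem 3.** *Step 1: the market.* Form $256\ell$ disjoint blocks of $2^b$ goods, indexed by $\{1,\dots,\ell\}\times\{1,\dots,256\}$. Any remaining goods have value zero.

A word in $\{1,\dots,256\}^\ell$ agrees in more than $\ell/4$ positions with at most $2^\ell\,256^{3\ell/4}$ words. A greedy selection thus gives $K=2^\ell$ words, any two of which agree in at most $\ell/4$ positions. Each word specifies a set $S_\theta$ of $\ell$ blocks, with $|S_\theta\cap S_{\theta'}|\le\ell/4$ for $\theta\ne\theta'$.

Segments are equally likely. Each has a level $h_\theta\in\{1/2,1\}$, chosen below, and is called low or high accordingly. Independently of her segment, a customer has a random set $\omega$ that contains each good independently with probability $2^{-b}$. She values good $i$ at $h_\theta$ if $i\in\omega$ and its block belongs to $S_\theta$, and at zero otherwise. This model has $b$-bit noise. Write $\bar h=K^{-1}\sum_\theta h_\theta$.

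*Step 2: the levels.* Let $s=\ell/20$. For a multiset of at most $s$ blocks and an integer $a\in\{1,\dots,s\}$, call
$$\{\theta:\text{at least }a\text{ members of the multiset lie in }S_\theta\}$$
an *atom*. The number of atoms is at most
$$s\binom{256\ell+s}{s}\le s(5121e)^{\ell/20}\le\ell\,(1.62)^\ell=o(K).$$

For a set $E$ of segments, call $\theta$ *misclassified* if it is high and in $E$, or low and outside $E$. If the levels are independent and uniform, a fixed $E$ misclassifies fewer than $0.45K$ segments with probability at most $e^{-K/200}$. There are only $2^{o(K)}$ unions of atoms. For large $\ell$, we can therefore fix the levels so that every union of atoms, including the empty one, misclassifies at least $0.45K$ segments.

*Step 3: the unrestricted seller.* Fix a small $\zeta>0$, and offer every physical good at $1-2\zeta$. For each low segment $\theta$, also offer at $1/2-\zeta$ every set consisting of one good from each of $\ell/2$ distinct blocks of $S_\theta$.

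Each block meets $\omega$ with probability at least $1-1/e$, independently of the others. With probability tending to one as $\ell$ grows, at least $\ell/2$ blocks of the customer's segment do so. A low customer then buys an OG. A high customer values every offered OG at no more than $(\ell/4)/(\ell/2)=1/2$, so she strictly prefers a physical good.

For large $\ell$ and small $\zeta$, the expected payment is thus at least $\bar h-0.005$. If every $Q_i\ge q$, this menu is available to the first $q$ customers. Taking $q$ large gives
$$V\ge(\bar h-0.01)\lambda T. \tag{16}$$

*Step 4: the restricted seller.* Fix a menu that satisfies the restriction in the theorem. Call $\omega$ *bad* if $|A\cap\omega|\ge|A|/2$ for some offered $A$ with $|A|>s$. For one such product, this has probability at most
$$2^{|A|}\,2^{-b|A|/2}\le2^{-(b-2)\ell/40}.$$
So $\omega$ is bad with probability at most $0.01$.

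Fix $\omega$. Let $\varphi_A(\theta)$ be the fraction of the goods of $A$ that lie both in $\omega$ and in a block of $S_\theta$. Define
$$E_\omega=\{\theta:\varphi_A(\theta)-p_A\ge1/4\text{ for some offered }A\text{ with }|A|\le s\}.$$
This is a union of atoms, with each $A$ contributing the multiset of blocks of the goods in $A\cap\omega$.

A high customer in $E_\omega$ obtains a surplus of at least $1/4$, so she pays at most $3/4$. Now suppose a low customer pays $p_A\ge1/4$ for a product $A$. Then $\varphi_A(\theta)\ge2p_A$, so $\varphi_A(\theta)\ge1/2$ and $\varphi_A(\theta)-p_A\ge1/4$. It follows that either $\theta\in E_\omega$ or $\omega$ is bad.

Unless $\omega$ is bad, every segment misclassified by $E_\omega$ therefore pays at most $h_\theta-1/4$. No segment pays more than $h_\theta$. By Step 2, the expected payment is at most
$$\bar h-\frac{0.45}{4}+\frac{0.01}{4}=\bar h-0.11 .$$
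This holds for every menu that the policy posts, so its revenue is at most $(\bar h-0.11)\lambda T$. Comparing with (16) proves the theorem. □
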